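\documentclass{article}
\usepackage[english]{babel}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}

\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\kex}{\kappa^{\mathrm{ex}}}
\DeclareMathOperator{\ph}{ph}
\DeclareMathOperator{\diag}{diag}

\title{Realization of hidden Markov block laws by exact $\eps$-machines\\
of size quasi-polynomial in the block length}
\author{Claude}
\date{Autonomous unpublished manuscript}

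\begin{document}
\maketitle

\begin{abstract}
We ask how many causal states a finite block law forces, that is, how small an $\eps$-machine with precisely that block law can be. For blocks of length $n$ over $q$ symbols, the Markov approximation gives the bound $q^{n-1}$. Our main result replaces it by a quasi-polynomial bound for hidden Markov processes. Fix an irreducible hidden Markov model with $k$ states. For all sufficiently large $n$, its block law of length $n$ is generated without error by an exactly synchronizable $\eps$-machine with at most $n^{Ck^2\log n}$ states, where $C$ is an absolute constant. The process itself may have infinitely many causal states. For each $k\ge2$, we give a $k$-state model on $2k$ symbols that requires at least $c_k(n/\log n)^{k-1}$ states. We also show that Wieczy\'nski's structural identification horizon fails if the competing machine is restricted by its state count instead of its radii. For arbitrarily large $r$, an exact machine with $r$ states and structural radii $O(\log r)$ shares its block law of length $\lfloor r^{1/40}\rfloor$ with an exact machine having at most $r^{2/3}$ states. Whether a polynomial number of states suffices for every fixed hidden Markov model remains open.
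\end{abstract}

\section{Introduction}\label{sec:introduction}

A block law of fixed length is usually compatible with many $\eps$-machines. Wieczy\'nski \cite{Wie26a} showed that at most one of them has synchronization and separation radii that are small relative to the block length. A modeler who prefers few states faces a different question: how small can a compatible machine be? In particular, is the machine singled out by its radii also the smallest one? If the process is hidden Markov and has infinitely many causal states, how quickly do its block laws force the state count to grow? Throughout, the block probabilities are known and must be matched with no error.

\paragraph{Identification horizons.}
By a theorem of Paz \cite{Paz71}, hidden Markov models (HMMs) with $r$ and $s$ states generate the same process once their block laws of length $r+s-1$ coincide. Wieczy\'nski \cite[Corollary~5.3]{Wie26a} obtained the horizon $a+b+d+1$ for two exact $\eps$-machines with target synchronization radii $a,b$ and predictive separation radii at most $d$. A sequel treats perturbed block laws and nonexact machines on classes with quantitative margins \cite{Wie26b}. These structural results constrain the dynamics of both machines. In Chow's conformance test \cite{Chow78}, whose outline the proof in \cite{Wie26a} follows, the test words come from one machine and from a bound on the state count of the other. It is therefore natural to ask whether the structural horizon has such a one-sided form.

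\paragraph{Predictive models of hidden Markov processes.}
The causal states of a process are its distinct conditional laws of the future given the past \cite{SC01,TC}. A finite HMM can have infinitely many, as is known from Blackwell's work \cite{Bla57}. Finite predictors have accordingly been studied as approximations, obtained by coarsening the predictive states \cite{MC17}, by truncating the past \cite{SKLV18}, or by fitting weights to a given automaton \cite{SRRS}. Partial realization theory does match word probabilities exactly, but by linear models or by HMMs that need not be unifilar \cite{HGKD16}. The standard unifilar model with a prescribed block law of length $n$ is the Markov chain of order $n-1$. We know of no earlier subexponential bound that holds for every irreducible HMM.

\paragraph{Interpolation and small memory.}
Several ideas from algorithms enter the proofs. Reading the digits of a number as the coefficients of a polynomial, and evaluating that polynomial at simpler points, is the basis of Toom's multiplication method \cite{Too63}. A binary recursion with one short seed per level appears in Nisan's generator \cite{Nis92}, and signed weights on seeds appear in the pseudodistributions of Braverman, Cohen, and Garg \cite{BCG20}. Both of those constructions allow a positive error. Cook and Mertz use interpolation to save memory in tree evaluation \cite{CM24}. Chen and Moitra construct small mixtures of product distributions that share many multilinear moments with a single product distribution \cite{CM19}, and Lemma~\ref{lem:mixture} below is in the same spirit.

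\paragraph{Current contribution and relation to prior work.}
Theorem~\ref{thm:main} is the main result. For a fixed irreducible HMM with $k$ states and all sufficiently large $n$, it gives an exact $\eps$-machine with the same block law of length $n$ and at most $n^{Ck^2\log n}$ states. The parameters may be arbitrary real numbers, zeros are allowed, and the hidden chain may be periodic. Proposition~\ref{prop:lower} gives a $k$-state model on $2k$ symbols that needs $c_k(n/\log n)^{k-1}$ states. We do not close the gap between these bounds.

The proof has two new ingredients. The first writes the word probabilities of an HMM, with no error, as a sum of quasi-polynomially many nonnegative functions, each computed by a small deterministic reader. The second turns a reducible unifilar source into an irreducible and synchronizing one with the same block law. It does so by changing only the lengths of long periodic runs and the states at which they end.

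The second ingredient also helps to settle the one-sided question. Theorem~\ref{thm:finite} and Corollary~\ref{cor:horizon} give exact machines on four symbols with $r=2^{2m+1}-1$ states and both radii at most $2m+1$. Blocks of length $6m+4$ identify them among exact machines with the same radius bounds. Among exact machines with at most $r$ states, the necessary length exceeds $r^{1/12}/3$ for large $m$.

Section~\ref{sec:setting} defines the realization size. Sections~\ref{sec:gluing} and~\ref{sec:decomposition} supply the two ingredients, and Section~\ref{sec:main} combines them. Section~\ref{sec:radii} treats machines with small radii.

\section{Unifilar generator setting}\label{sec:setting}

Let $\X$ be an alphabet of finite size $q$. An HMM consists of nonnegative square matrices $T^{(x)}$, $x\in\X$, with stochastic sum $T$, and a strictly positive probability row $\pi$ with $\pi T=\pi$. Its stationary output law is
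\[
  P(w)=\pi T^{(w)}\one,\qquad T^{(x_1\cdots x_n)}=T^{(x_1)}\cdots T^{(x_n)},
\]
and $P_n$ denotes the restriction of $P$ to $\X^n$. Since $\pi$ is positive, the states split into closed irreducible classes, called \emph{components}. The HMM is \emph{irreducible} if it has one component. Logarithms are natural.

A \emph{unifilar source} is an HMM in which each row of each $T^{(x)}$ has at most one nonzero entry. We write $p_\sigma(w)=(T^{(w)}\one)_\sigma$ for the \emph{morph} of a state $\sigma$. When $p_\sigma(w)>0$, the path labeled $w$ from $\sigma$ is unique, and its endpoint is $\delta(\sigma,w)$. An \emph{$\eps$-machine} is an irreducible unifilar source with pairwise distinct morphs. Its states are the causal states of its output \cite{TC}.

A word of positive probability \emph{synchronizes to $\sigma$} if, given that the word has just been emitted, the state is $\sigma$ almost surely. An $\eps$-machine with such a word is \emph{exact}. As in \cite{Wie26a}, the \emph{target synchronization radius} $L_{\mathrm{tar}}$ is the least $a$ such that every state has a synchronizing word of length at most $a$. The \emph{predictive separation radius} $L_{\mathrm{sep}}$ is the least $d$ such that any two morphs differ on a word of length at most $d$.

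States with equal morphs can be merged without changing the output law, because
\[
  p_{\delta(\sigma,x)}(w)=p_\sigma(xw)/p_\sigma(x).
\]
Merging preserves irreducibility and synchronizing words. To construct an exact $\eps$-machine, it is therefore enough to construct an irreducible unifilar source with a synchronizing word.

\begin{definition}[Realization sizes]\label{def:size}
For a stationary ergodic process $P$, let $\kappa_n(P)$ be the least number of states of a unifilar source whose law $Q$ satisfies $Q_n=P_n$. Let $\kex_n(P)$ be the same minimum over exact $\eps$-machines.
\end{definition}

The minimum over all $\eps$-machines lies between these two numbers. We prove upper bounds for $\kex_n$ and lower bounds for $\kappa_n$.

Three known facts serve as baselines. First, the Markov approximation of order $n-1$ is irreducible and synchronizing, so
\[
  \kappa_n(P)\le\kex_n(P)\le q^{n-1}.
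\]
Second, no subexponential bound holds uniformly over all processes. The binary context machines of \cite[Proposition~6.1]{Wie26a} have an invertible matrix $(P(uv))_{u,v\in\{0,1\}^m}$, which forces $\kappa_{2m}(P)\ge2^m$. Third, if an irreducible HMM with $k$ states has no finite $\eps$-machine, then Paz's theorem gives $\kappa_n(P)\ge n-k+2$.

\section{Synchronization along a periodic word}\label{sec:gluing}

Our constructions first produce sources with many components. The choice of a component is hidden randomness that is drawn once and never renewed. This section connects the components and makes the state observable, while leaving one block law unchanged.

Let $u$ be a primitive word, meaning that it is not a proper power, and suppose that $\ell=|u|<n$. The periodic sequence $u^\infty$ has exactly $\ell$ factors of length $n$. Write
\[
  Z_n(u)=\{z_i:i\in\Z/\ell\Z\},
\]
where $z_{i+1}$ arises from $z_i$ by deleting the first symbol and appending a symbol $u_i$. The \emph{window} at a given time is the word formed by the last $n$ outputs. If the window is $z_i$, then the next window lies in $Z_n(u)$ if and only if the next symbol is $u_i$. Indeed, every word of $Z_n(u)$ has period $\ell<n$.

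\begin{proposition}[Gluing]\label{prop:gluing}
Consider a unifilar source with $s$ states and law $Q$, and a primitive word $u$ with $|u|<n$. Assume the following.
\begin{enumerate}
  \item[(i)] Every component gives positive probability to both $Z_n(u)$ and $\X^n\setminus Z_n(u)$.
  \item[(ii)] $Q(u^j)>0$ for every $j\ge1$.
\end{enumerate}
Let $s_0\le s$ be the number of states at which a path labeled by a word of $Z_n(u)$ can end. Then $Q_n$ is the block law of an exact $\eps$-machine with at most $n^2s+3n^3s_0^2$ states.
\end{proposition}

\begin{proof}
\emph{Runs and gaps.}
Put $Z=Z_n(u)$. Add to the state the longest suffix of the past that is a prefix of a word in $Z$. This coordinate is updated deterministically, as in string matching \cite{AC75}, and has at most $\ell n+1\le n^2$ values. After discarding states of probability zero, we have a unifilar source with law $Q$ and at most $n^2s$ states.

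Call $\sigma$ a \emph{run state} of phase $\ph(\sigma)=i$ if its added coordinate is $z_i$. The number $M$ of run states is at most $\ell s_0$. Let $F(\sigma)=\delta(\sigma,u_{\ph(\sigma)})$ whenever this is defined. A \emph{run} is a maximal interval of times spent in run states, and a \emph{gap} is the interval between two consecutive runs. By (i), almost every trajectory is an alternating sequence of finite runs and gaps. A run with first state $\tau$ and length $J$ has terminal state $F^{J-1}(\tau)$.

\emph{What determines the block law.}
Condition on the event that a run ends at time zero. Let $\sigma_0$ be its terminal state and $J_0$ the length of the next gap. Let $\tau$, $J$, and $\sigma_1$ be the first state, length, and terminal state of the next run. We call the conditional law of the gap and of the transition into $\tau$, given $\sigma_0$, the \emph{gap rule}. By the Markov property, the law of $(J,\sigma_1)$ given everything up to $\tau$ depends only on $\tau$.

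The first-return map preserves the conditioned law, so $\sigma_0$ and $\sigma_1$ have a common distribution $\varphi$. Let $V_w$ count the times in this gap and run at which the window is $w$. The first-return formula of Kac \cite{Kac47} gives
\begin{equation}\label{eq:kac}
  Q_n(w)=\frac{\E V_w}{\E J_0+\E J}.
\end{equation}
Ergodicity is not needed here, because almost every trajectory meets the conditioning event.

If $w\notin Z$, only the gap contributes to $V_w$. The windows in the gap are determined by $\sigma_0$ and the emitted symbols, so $\E V_w$ depends only on $\varphi$ and the gap rule. If $w=z_j$, choose $\psi:\Z/\ell\Z\to\mathbb R$ with $\one\{i=j\}=1/\ell+\psi(i)-\psi(i+1)$ for all $i$. Summing over the run gives
\[
  V_{z_j}=J/\ell+\psi(\ph(\tau))-\psi(\ph(\sigma_1)+1).
\]
Hence the right side of \eqref{eq:kac} depends only on $\varphi$, the gap rule, and $\E J$. We now change the runs while preserving these three objects.

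\emph{A new rule for runs.}
Let $J^-$ be the least $j\ge1$ with $F^{j-1}(\tau)=\sigma_1$. Then $J^-\le\min\{J,M\}$. By (ii), $J>M$ has positive probability, so $\E J^-<\E J$.

Number the run states by a bijection $\iota$ onto $\{0,\dots,M-1\}$. Draw $\sigma^+\sim\varphi$ and a geometric variable $Y$ on $\{1,2,\dots\}$ with $\E Y>\E J$, independently of each other and of $\tau$. Let $b\in\{0,\dots,\ell-1\}$ represent $\ph(\sigma^+)-\ph(\tau)$, and set
\[
  J^+=1+b+\ell\,\iota(\sigma^+)+\ell MY.
\]
Then $J^+>M$, and the residue of $J^+$ modulo $\ell M$ determines $\sigma^+$. Since $\E J^+>\E J$, there is $\eta\in(0,1)$ with
\[
  (1-\eta)\E J^-+\eta\,\E J^+=\E J.
\]

The new process follows the old gap rule. On entering a run at $\tau$, it selects a length and a terminal state. With probability $1-\eta$ it draws $(J^-,\sigma_1)$, and with probability $\eta$ it draws $(J^+,\sigma^+)$, in each case from the conditional law given $\tau$. It continues the periodic word until the run has the selected length, and then starts a gap from the selected state. In both cases the last window of the run has the phase of that state. Thus the runs are still the maximal intervals on which the window lies in $Z$.

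If $K$ is the old transition matrix of successive terminal states on the support of $\varphi$, the new one is $(1-\eta)K+\eta\one\varphi$. It is irreducible and has stationary law $\varphi$. The gap rule and the mean run length are unchanged. By the ergodic theorem, the limiting frequency of each window $w$ in the new process is the right side of \eqref{eq:kac}.

\emph{A unifilar presentation.}
During gaps, keep the old states. At the $j$th time of a run that began at $\tau$, use the state $(\tau,j)$ if $j\le M$, and the state $(\ph(\tau),j)$ if $j>M$. The latter suffices because only the second alternative survives beyond $M$. Since $Y$ is geometric, we may identify $(i,j+\ell M)$ with $(i,j)$ for $j>\ell M$.

In such a state, end the run with the conditional probability that its length is $j$, given that it is at least $j$. If the run continues, emit the next symbol of $u^\infty$. If it ends, the terminal state $\sigma$ is determined by the current state: it is $F^{j-1}(\tau)$ for $j\le M$, and it is read from $j$ modulo $\ell M$ otherwise. Emit a symbol $x$ from the law $p_\sigma$ conditioned on $x\ne u_{\ph(\sigma)}$, and move to $\delta(\sigma,x)$. Continuing and ending use different symbols, so the presentation is unifilar. Its number of states is at most
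\[
  n^2s+M^2+2\ell^2M\le n^2s+3n^3s_0^2.
\]

Keep only the states that occur with positive probability. Every gap and run ends almost surely, and the chain of terminal states is irreducible, so the presentation is irreducible. Its stationary block law equals its limiting window frequencies and is therefore $Q_n$. Finally, with positive probability a window outside $Z$ is followed by $M+1$ windows in $Z$. Any such word of length $n+M+1$ synchronizes to $(i,M+1)$, where $z_i$ is its second window. Merging states with equal morphs completes the proof.
\end{proof}

\section{Deterministic decomposition of word probabilities}\label{sec:decomposition}

\begin{definition}[Width]\label{def:width}
A function $g$ on $\X^N$ has \emph{width at most $W$} if there are sets $\mathcal M_0,\dots,\mathcal M_N$ of size at most $W$, with $|\mathcal M_0|=1$, and update maps $\mathcal M_{t-1}\times\X\to\mathcal M_t$, such that $g(w)$ depends only on the memory in $\mathcal M_N$ reached by reading $w$.
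\end{definition}

If such a function is nonnegative and nonzero, the probability law proportional to it can be generated unifilarly with the same memories. Indeed, let $\gamma(\xi)$ be the sum of the final values over all continuations from a memory $\xi$. From $\xi$, emit $x$ with probability $\gamma(\xi')/\gamma(\xi)$, where $\xi'$ is the update of $\xi$ by $x$. These probabilities telescope.

We need interpolation weights whose absolute values have a small sum. The following grid argument is standard, compare \cite{EZ64}.

\begin{lemma}[Stable interpolation]\label{lem:interpolation}
Let $N>36$ be an integer, let $\Gamma=N^{-3}\Z\cap[0,1]$, and let $z^*\in[0,1]$. There are real numbers $c_z$, $z\in\Gamma$, such that
\[
  \sum_{z\in\Gamma}|c_z|\le(1-36/N)^{-1}
  \qquad\text{and}\qquad
  f(z^*)=\sum_{z\in\Gamma}c_zf(z)
\]
for every polynomial $f$ of degree at most $6N$.
\end{lemma}

\begin{proof}
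Markov's polynomial inequality on $[0,1]$ gives $\|f'\|_\infty\le72N^2\|f\|_\infty$. Every point of $[0,1]$ is within $1/(2N^3)$ of $\Gamma$, so
\[
  \|f\|_\infty\le\max_{z\in\Gamma}|f(z)|+(36/N)\|f\|_\infty.
\]
Thus evaluation at $z^*$ is a functional of norm at most $(1-36/N)^{-1}$ on a subspace of $\ell^\infty(\Gamma)$. Extend it by the Hahn--Banach theorem.
\end{proof}

\begin{proposition}[Decomposition into functions of small width]\label{prop:decomposition}
There is an absolute constant $C_0$ with the following property. Fix an HMM with $k$ states. For all sufficiently large $N=2^\nu$ and all states $h,h'$, the function
\[
  f(w)=T^{(w)}_{hh'},\qquad w\in\X^N,
\]
is a sum of at most $2^{C_0k^2\nu^2}$ nonnegative functions, each having the same support as $f$ and width at most $2^{C_0k^2\nu^2}$.
\end{proposition}

\begin{proof}
All estimates below are for $N$ large in terms of the HMM.

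\emph{Normalization.}
Put $\rho=1-N^{-2}$. Write each positive entry $T^{(x)}_{ij}$ as a nonnegative integer power of $\rho$ times $1-N^{-2}\theta^x_{ij}$, where $\theta^x_{ij}\in[0,1)$.

For $w=x_1\cdots x_N$, let $v_0$ be the unit row at $h$. Obtain $v_t$ from $v_{t-1}T^{(x_t)}$ by rounding every positive coordinate up to the nearest integer power of $\rho$. Coordinatewise,
\begin{equation}\label{eq:rounding}
  v_0T^{(x_1\cdots x_t)}\le v_t\le\rho^{-t}v_0T^{(x_1\cdots x_t)}.
\end{equation}
If $\omega$ is the least positive entry of the symbol matrices, the positive coordinates of $v_t$ lie in $[\omega^N,\rho^{-N}]$. Their exponents are therefore $O(N^3)$ in absolute value, and $v_t$ takes at most $N^{4k}$ values.

Define $K_t(i,j)=v_{t-1}(i)T^{(x_t)}_{ij}/v_t(j)$ when $v_t(j)>0$, and $K_t(i,j)=0$ otherwise. Then $\diag(v_{t-1})T^{(x_t)}=K_t\diag(v_t)$, and hence
\begin{equation}\label{eq:factor}
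  f(w)=v_N(h')\,\Phi(w),\qquad \Phi(w)=(K_1\cdots K_N)_{hh'}.
\end{equation}
By \eqref{eq:rounding}, $v_N(h')$ is positive precisely on the support of $f$, and there $1-1/N\le\Phi(w)\le1$. Let $\|\cdot\|$ be the maximum absolute column sum, a submultiplicative norm. Rounding upward ensures $\|K_t\|\le1$. Each positive entry has the form
\begin{equation}\label{eq:entry}
  K_t(i,j)=\rho^e\bigl(1-N^{-2}\theta^{x_t}_{ij}\bigr),\qquad e\in\Z,\quad 0\le e\le N^4.
\end{equation}
Here $e\ge0$ because the entry is at most one and the second factor exceeds $\rho$.

\emph{Substitutions.}
We repeatedly modify a list of at most $N$ matrices, starting with $K_1,\dots,K_N$. In a \emph{substitution}, every entry in the list is written as the value at $z^*\in[0,1]$ of a polynomial of degree at most six. The polynomials may depend on $w$ and on earlier choices, but $z^*$ does not. We then replace $z^*$ by one point $z\in\Gamma$ throughout the list. The ordered product of the list has degree at most $6N$ in $z$. By Lemma~\ref{lem:interpolation},
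\begin{equation}\label{eq:substitution}
  \text{old product}=\sum_{z\in\Gamma}c_z\cdot(\text{new product for }z),
\end{equation}
with weights that depend only on $z^*$ and $N$.

First make one substitution for each parameter $z^*=\theta^x_{ij}$ in \eqref{eq:entry}, treating the entries that do not involve it as constants. After these at most $qk^2$ substitutions, each entry has moved by at most $N^{-2}$ and belongs to $N^{-(2N^4+5)}\Z$.

The remaining substitutions halve the number of digits. Let $B\ge N^9$ be a power of $N$. Each $y\in B^{-8}\Z$ has a unique expansion
\[
  y=y_0+B^{-2}\sum_{j=1}^6d_jB^{-j},\qquad y_0\in B^{-2}\Z,\quad d_j\in\{0,\dots,B-1\}.
\]
\emph{Shortening with base $B$} is the substitution with $z^*=1/B$ and
\[
  y(z)=y_0+B^{-2}\sum_{j=1}^6d_jz^j.
\]
For $z\in\Gamma$ and $j\le6$ we have $z^j\in N^{-18}\Z\subseteq B^{-2}\Z$. Both $y$ and $y(z)$ lie in $[y_0,y_0+6/B]$. Therefore
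\begin{equation}\label{eq:shortening}
  y(z)\in B^{-4}\Z,\qquad |y(z)-y|\le6/B.
\end{equation}

Shorten successively with the bases $B=N^{9\cdot2^i}$ for $i=4\nu,4\nu-1,\dots,0$. The first step applies because $72N^4\ge2N^4+5$, and each later step applies by \eqref{eq:shortening}. We obtain $N$ matrices with entries in $N^{-36}\Z$, which we call the matrices of \emph{height zero}.

To pass from height $j$ to height $j+1$, multiply the matrices in consecutive pairs and then shorten with base $N^9$. The multiplication preserves the product of the list and gives entries in $N^{-72}\Z$. The shortening returns them to $N^{-36}\Z$. At height $\nu$, one matrix remains.

The total number of substitutions is $L\le qk^2+5\nu+1\le7k^2\nu$. For a sequence of choices $\zeta\in\Gamma^L$, let $\Phi_\zeta(w)$ be the $(h,h')$ entry of the last matrix, and let $c_\zeta$ be the product of the corresponding weights. Iterating \eqref{eq:substitution} gives
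\begin{equation}\label{eq:signed}
  \Phi=\sum_\zeta c_\zeta\Phi_\zeta,\qquad
  \sum_\zeta c_\zeta=1,\qquad
  \Lambda:=\sum_\zeta|c_\zeta|\le(1-36/N)^{-L}\le2.
\end{equation}

\emph{Size of the modified matrices.}
Each matrix of height zero is within $\eta_0=2k/N^2$ of its $K_t$ in norm, since $N^{-2}+6(4\nu+1)N^{-9}\le2N^{-2}$. Every product of the $K_t$ has norm at most one. By induction, each matrix of height $j$ is within $\eta_j$ of the product of the corresponding $2^j$ factors, where
\[
  \eta_{j+1}=2\eta_j+\eta_j^2+\eta_0.
\]
Since $1+\eta_{j+1}\le(1+\eta_j)^2(1+\eta_0)$, for $j\le\nu$ we get
\[
  1+\eta_j\le(1+\eta_0)^{2^{j+1}-1}\le\exp(4k/N)\le9/8.
\]
Thus the entries at every height lie in $N^{-36}\Z\cap[-2,2]$, and $|\Phi_\zeta-1|\le1/4$ on the support of $f$.

\emph{Width.}
Fix $\zeta$. The $t$th matrix of height zero is a function of $(v_{t-1},x_t)$. A reader stores $v_t$ and, as in a binary counter, at most one completed matrix of each height. When a second matrix of some height is completed, the two are replaced by their shortened product. Hence the pair $(v_N(h'),\Phi_\zeta(w))$ has width at most
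\[
  N^{4k}(4N^{36}+1)^{k^2(\nu+1)}.
\]
This number and $|\Gamma|^L$ are both at most $2^{C_0k^2\nu^2}$ for an absolute $C_0$.

\emph{Positivity.}
For each $\zeta$ with $c_\zeta\ne0$, put
\[
  g_\zeta(w)=v_N(h')\left(\frac{|c_\zeta|}{\Lambda}+c_\zeta\bigl(\Phi_\zeta(w)-1\bigr)\right).
\]
Equations \eqref{eq:factor} and \eqref{eq:signed} give $\sum_\zeta g_\zeta=f$. On the support of $f$, the expression in parentheses is at least $|c_\zeta|/4>0$. Off that support, $v_N(h')=0$. The functions $g_\zeta$ therefore have all the required properties.
\end{proof}

\section{A quasi-polynomial realization bound}\label{sec:main}

Proposition~\ref{prop:decomposition} describes a single block with a hidden choice of summand. A unifilar source cannot make a fresh hidden choice for every block. However, a short window meets at most two blocks, so only the joint law of consecutive choices matters. That law can be realized by a mixture of periodic schedules.

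\begin{theorem}[Quasi-polynomial realization]\label{thm:main}
There is an absolute constant $C$ with the following property. If $P$ is generated by an irreducible HMM with $k$ states over a finite alphabet, then
\[
  \kex_n(P)\le n^{Ck^2\log n}
\]
for all $n\ge n_0$, where $n_0$ depends on the HMM.
\end{theorem}

\begin{proof}
\emph{Choice of the periodic word.}
Fix a simple cycle in the labeled graph of the HMM. Its label is a power of a primitive word $u$ with $|u|\le k$. If every word of positive probability is a factor of $u^\infty$, then $P$ is generated by a deterministic cycle with $|u|$ states. The word $u$ synchronizes that cycle, and we are done. Otherwise, fix a word $v$ of positive probability that is not a factor of $u^\infty$.

Let $n>\max\{k,|v|\}$ be large, and choose $N=2^\nu$ with $2n\le N<4n$. Suppose that $(T^N)_{hh'}>0$. We claim that some path of length $N$ from $h$ to $h'$ has a label containing both a word of $Z_n(u)$ and a word of $\X^n\setminus Z_n(u)$.

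By irreducibility, there is a closed path at $h$ whose label contains $v$ and a word of $Z_n(u)$, and whose length $N'$ is at most $n+c$. Here $c$ does not depend on $n$. The period of $T$ divides $N'$. Thus $N-N'\ge n-c$ is large and congruent to $N$ modulo that period, which gives $(T^{N-N'})_{hh'}>0$. Concatenate the closed path with a path of length $N-N'$ from $h$ to $h'$. A factor of length $n$ containing $v$ is not in $Z_n(u)$, so the claim follows.

\emph{Consecutive blocks.}
Apply Proposition~\ref{prop:decomposition} to every pair with $(T^N)_{hh'}>0$. Index the resulting functions $g_y$ by triples $y=(h,\zeta,h')$ in a set $\mathcal Y$. With $W=2^{C_0k^2\nu^2}$, they have width at most $W$, and $|\mathcal Y|\le k^2W$. Put $m_y=\sum_wg_y(w)$ and $D_y=g_y/m_y$. Define
\[
  \mu(y,y')=\pi_hm_ym_{y'}\qquad\text{for }y=(h,\zeta,h'),\quad y'=(h',\zeta',h''),
\]
and set $\mu(y,y')=0$ when the last state of $y$ differs from the first state of $y'$. Since $T^N\one=\one$ and $\pi T^N=\pi$, this is a probability law whose two marginals both equal $y\mapsto\pi_hm_y$. Moreover,
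\begin{equation}\label{eq:two-blocks}
  \sum_{y,y'}\mu(y,y')D_y(w)D_{y'}(w')=\pi T^{(w)}T^{(w')}\one=P(ww'),\qquad w,w'\in\X^N.
\end{equation}

Equality of the marginals makes $\mu$ a circulation on a directed graph with vertex set $\mathcal Y$. Repeatedly subtract the largest possible flow along a simple cycle. Each subtraction removes an edge, so
\[
  \mu=\sum_{\gamma}\lambda_\gamma\mu_\gamma,\qquad\lambda_\gamma>0,\quad\sum_\gamma\lambda_\gamma=1,
\]
where $\gamma$ ranges over at most $|\mathcal Y|^2$ simple cycles and $\mu_\gamma$ is uniform on the edges of $\gamma$.

We may prescribe the first cycle. Follow the hidden cycle fixed above, and record its state every $N$ steps until the starting state is recorded again. Choose one triple for each consecutive pair of recorded states. These triples form a simple cycle $\gamma_0$ in the support of $\mu$, which we subtract first.

\emph{A reducible realization.}
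For $\gamma=(y_1,\dots,y_j)$, form a component that emits independent blocks with laws $D_{y_1},\dots,D_{y_j}$ in cyclic order. By the remark after Definition~\ref{def:width}, it is unifilar with at most $jNW$ states of positive probability. It is irreducible because every path returns to the start of the first block. In its stationary law, the position in the cycle of length $jN$ is uniform. Give this component the weight $\lambda_\gamma$. The resulting source has
\[
  s\le|\mathcal Y|^3NW\le k^6NW^4
\]
states.

Condition on the position, within its block, of the first symbol of a window. The triples of that block and the next have joint law $\sum_\gamma\lambda_\gamma\mu_\gamma=\mu$. By \eqref{eq:two-blocks}, the two blocks have law $P_{2N}$. They contain the window, so stationarity of $P$ shows that the window has law $P_n$.

\emph{Gluing.}
For $y=(h,\zeta,h')$, the law $D_y$ has the same support as $w\mapsto T^{(w)}_{hh'}$. The claim therefore gives condition (i) of Proposition~\ref{prop:gluing} in every component. The component of $\gamma_0$ emits arbitrarily long factors of $u^\infty$, which gives condition (ii). Hence $\kex_n(P)\le4n^3s^2$. Since $N<4n$, this is at most $n^{Ck^2\log n}$ for an absolute $C$.
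\end{proof}

The next result shows that no polynomial of fixed degree works for all models. Its averaging step is the familiar direct-sum use of the chain rule for mutual information, as in \cite{BJKS04}.

\begin{proposition}[A polynomial lower bound]\label{prop:lower}
For every $k\ge2$, there are $c_k>0$ and an irreducible HMM with $k$ states on $2k$ symbols whose law satisfies
\[
  \kappa_n(P)\ge c_k(n/\log n)^{k-1}
\]
for all sufficiently large $n$.
\end{proposition}

\begin{proof}
The symbols are $a_1,\dots,a_k,b_1,\dots,b_k$. State $j$ emits $a_i$ with probability $(1+\one\{i=j\})/(k+2)$ and stays in place. It emits $b_j$ with probability $1/(k+2)$ and moves to a uniformly chosen state.

Put $t=\lceil800k^3\log n\rceil$ and $L=\lfloor(n-1)/(kt)\rfloor$. For $e\in E=\{0,\dots,L-1\}^{k-1}\times\{0\}$, let $x_e=a_1^{e_1}\cdots a_k^{e_k}$. After any history ending in one of $b_1,\dots,b_k$, the word $x_eb_j$ has probability
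\[
  f(e,j)=k^{-1}(k+2)^{-|x_e|-1}2^{e_j}.
\]
Let $U_1,\dots,U_t$ be independent and uniform on $E\times\{1,\dots,k\}$. Let $w$ consist of $b_1$ followed by the $t$ corresponding words $x_eb_j$. Then $|w|\le n$ and $P(w)=P(b_1)\prod_if(U_i)$.

Consider a unifilar source with $s$ states, stationary row $\pi$, and block law $P_n$. We may assume $s\le n^k$. Given $U_1,\dots,U_t$, draw a state $S$ with probabilities $\pi_\sigma p_\sigma(w)/P(w)$, which sum to one. Independence and the chain rule give
\[
  \log s\ge I(S;U_1,\dots,U_t)=\sum_{i=1}^tI(U_i;S,U_1,\dots,U_{i-1}).
\]
Hence we can fix $i$ and a value of $(S,U_1,\dots,U_{i-1})$ for which the conditional law of $U_i$ has relative entropy at most $1/(800k^2)$ from the uniform law. Let $\varrho$ be its density with respect to the uniform law. By Pinsker's inequality, the mean of $|\varrho-1|$ is at most $1/(20k)$. At least half of the vectors $e\in E$ therefore satisfy $|\varrho(e,j)-1|\le1/10$ for every $j$. Call them \emph{good}.

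The fixed values determine the state $\tau$ reached just before the $i$th word. By Bayes' rule, $\varrho(e,j)$ is proportional to $p_\tau(x_eb_j)/f(e,j)$ times an average over $U_{i+1},\dots,U_t$. That average depends only on $\delta(\tau,x_eb_j)$. Thus, for some functions $\alpha$ and $\beta$, every good $e$ satisfies
\[
  \varrho(e,j)=\alpha(e)\,\beta(\sigma_e,j)\,2^{-e_j},\qquad\sigma_e=\delta(\tau,x_e).
\]
Since $e_k=0$,
\[
  \frac9{11}\,2^{e_j}\le\frac{\beta(\sigma_e,j)}{\beta(\sigma_e,k)}\le\frac{11}9\,2^{e_j}.
\]
As $(11/9)^2<2$, the state $\sigma_e$ determines the good vector $e$. Therefore $s\ge L^{k-1}/2$.
\end{proof}

\section{Machines with small structural radii}\label{sec:radii}

We now turn to processes that have a finite exact $\eps$-machine. Fix $m\ge1$ and the alphabet $\{0,1,+,-\}$. A \emph{round} consists of $2m$ independent fair bits followed by a sign. The two halves of the bit string encode integers $y,y'\in\{0,\dots,2^m-1\}$, and the sign is $+$ with probability
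\begin{equation}\label{eq:sign}
  \frac12+2^{-3m-5}\bigl(y+\sqrt2\,y'\bigr).
\end{equation}
Let $P^{(m)}$ be the stationary process formed by independent rounds.

The natural generator remembers the bits $v$ of the current round. It is irreducible and has $r=2^{2m+1}-1$ states. The word ${+}v$ synchronizes to $v$. The word $0^{2m-|v|}{+}$ separates $v$ from every other state. Indeed, it is impossible from states of another length, and its probability differs among states of the same length because $\sqrt2$ is irrational. The generator is therefore an exact $\eps$-machine $G_m$ with
\[
  L_{\mathrm{tar}}(G_m)\le2m+1,\qquad L_{\mathrm{sep}}(G_m)\le2m+1.
\]

If $\sqrt2$ were a fraction with small numerator and denominator, about half as many bits of memory would suffice. The following lemma imitates $\sqrt2$ by such fractions in many rounds at once.

\begin{lemma}[A positive mixture of fractions]\label{lem:mixture}
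Let $t\ge1$, let $\Xi=\{2,4,\dots,2t+2\}$, and put
\[
  \alpha_j=2j+1,\qquad\phi_j(\xi)=\frac{\alpha_j\xi-2}{\alpha_j-\xi},\qquad1\le j\le t.
\]
There are positive weights $\lambda_\xi$, $\xi\in\Xi$, with sum one such that
\[
  F(\sqrt2,\dots,\sqrt2)=\sum_{\xi\in\Xi}\lambda_\xi F(\phi_1(\xi),\dots,\phi_t(\xi))
\]
for every function $F$ that is affine in each of its $t$ arguments.
\end{lemma}

\begin{proof}
The function $F(\phi_1(\xi),\dots,\phi_t(\xi))\prod_j(\alpha_j-\xi)$ is a polynomial in $\xi$ of degree at most $t$, and $\phi_j(\sqrt2)=\sqrt2$ for every $j$. Lagrange interpolation from $\Xi$ to $\sqrt2$ gives the identity with
\[
  \lambda_\xi=\prod_{\xi'\in\Xi\setminus\{\xi\}}\frac{\xi'-\sqrt2}{\xi'-\xi}\ \prod_{j=1}^t\frac{\alpha_j-\xi}{\alpha_j-\sqrt2}.
\]
For $\xi=2i+2$, each of the two products has exactly $i$ negative factors, so $\lambda_\xi>0$. Taking $F=1$ shows that the weights sum to one.
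\end{proof}

\begin{theorem}[Imitation by a smaller exact machine]\label{thm:finite}
For every $m\ge1$ and $n>2m+1$,
\[
  \kex_n(P^{(m)})\le300\,n^6\sqrt r,\qquad r=2^{2m+1}-1.
\]
\end{theorem}

\begin{proof}
If $n>2^m$, the machine $G_m$ itself satisfies the bound. Assume $n\le2^m$. Put $\ell=2m+1$ and $t=\lceil n/\ell\rceil+1$, so that $t\ell\le3n$ and $t\le n$.

For each $\xi\in\Xi$, form a component of weight $\lambda_\xi$ whose rounds are numbered cyclically by $1,\dots,t$. In round $j$, replace $\sqrt2$ in \eqref{eq:sign} by $\phi_j(\xi)$. We have $1\le|\alpha_j-\xi|\le2t$ and $|\alpha_j\xi-2|\le12t^2$. Hence $|y+\phi_j(\xi)y'|\le13\cdot8^m$, and both signs have positive probability.

Condition on the position of a window in the cycle of length $t\ell$, which is uniform in every component. The window meets at most $t$ rounds, and they carry different numbers. The probability of any given word is therefore affine in each $\phi_j(\xi)$, with coefficients independent of $\xi$. By Lemma~\ref{lem:mixture}, the source has block law $P^{(m)}_n$.

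A unifilar state need only record $\xi$, the position in the cycle, and the integer
\[
  (\alpha_j-\xi)y+(\alpha_j\xi-2)y',
\]
computed with the unread bits of the current round set to zero. The first two items take at most $(t+1)t\ell\le6n^2$ values. The integer has absolute value at most $14t^22^m$. Thus the source has $s\le174n^42^m$ states.

Apply Proposition~\ref{prop:gluing} with the primitive word $u=0^{2m}{+}$. Conditions (i) and (ii) hold because every finite sequence of rounds is possible in every component. After a word of $Z_n(u)$ the recorded integer is zero, so $s_0\le6n^2$. The resulting exact machine has at most
\[
  174n^62^m+108n^7\le300n^6\sqrt r
\]
states.
\end{proof}

\begin{corollary}[Comparison of horizons]\label{cor:horizon}
For all sufficiently large $m$, the following statements hold.
\begin{enumerate}
  \item The block law of length $6m+4$ identifies $G_m$ among exact $\eps$-machines with both radii at most $2m+1$.
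  \item An exact $\eps$-machine with at most $r^{2/3}$ states has the same block law of length $\lfloor r^{1/40}\rfloor$ as $G_m$.
  \item The least block length that identifies $G_m$ among exact $\eps$-machines with at most $r$ states lies between $r^{1/12}/3$ and $2r-1$.
\end{enumerate}
\end{corollary}

\begin{proof}
The first statement is an instance of \cite[Corollary~5.3]{Wie26a}, and the upper bound in the third is Paz's theorem. For the second, Theorem~\ref{thm:finite} gives at most $300r^{13/20}\le r^{2/3}$ states. For $n=\lfloor r^{1/12}/3\rfloor$, it gives at most $(300/729)r<r$ states, so that machine is not isomorphic to $G_m$.
\end{proof}

\section{Discussion and future research}\label{sec:discussion}

A fixed irreducible HMM may require infinite memory for unifilar generation, but each of its long block laws requires only $O(k^2\log^2n)$ bits. The saving is possible because the state of the realizing machine need not be a function of the last $n$ symbols. Corollary~\ref{cor:horizon} shows the same effect for finite machines. Small radii and few states can select different machines from one block law, even when the block is exponentially longer than the structural horizon. By \cite[Proposition~4.2]{Wie26a}, the results also apply to labeled conditional tables whose past and future horizons sum to $n$.

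\paragraph{Polynomial or quasi-polynomial size.}
For fixed $k$, our bounds leave a factor of order $\log n$ in the exponent. It comes from the $\log_2N$ heights in Proposition~\ref{prop:decomposition}, each of which uses its own interpolation point and its own stored matrix, and from the initial shortenings. We do not know whether any fixed HMM has superpolynomial $\kappa_n$.

\paragraph{The one-sided horizon.}
No bound polynomial in the radii of one machine identifies it among all exact machines with no more states. The exponent $1/12$ in Corollary~\ref{cor:horizon} has not been optimized. It remains to decide whether machines with $r$ states and radii $O(\log r)$ can require blocks of length $r^{1-o(1)}$, which would nearly match Paz's bound.

\paragraph{Quantitative margins.}
The constants in Theorem~\ref{thm:main} are large, and we give no lower bounds on the stationary probabilities or the predictive separation of the machines constructed. It would be useful to know how the realization size changes when the margins of \cite{Wie26b} are imposed on the realizing machine.

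\end{document}
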